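# THE PRICE OF WELL-CONDITIONED HAGER–ZHANG DIRECTIONS: A SHARP COMPLEXITY TRADE-OFF FOR UNCONSTRAINED MONOTONE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter of the Hager–Zhang (HZ) projection method is often chosen to make the search direction matrix well conditioned. We determine what this costs on unconstrained monotone linear systems with matrix norm at most one. Let $T$ be the initial distance to a solution divided by the residual tolerance, let $\eta\le1$ be the line search constant, and put $\Gamma=\min\{K,1/\eta\}$. Every sequence of HZ parameters $\theta_k\ge\sigma>1/4$ whose direction matrices have condition number at most $K$ needs order $T+T^2/\Gamma$ iterations in the worst case over all dimensions. This holds even if the parameters and relaxation factors are chosen with full knowledge of the problem. For $K\ge5$, $\sigma\le1/3$, a secant shift of at least one and a small initial trial step, an explicit rule with varying relaxation attains this order. With a constant relaxation factor $\Lambda$, the HZ parameter alone gives $O(T^p+T^2/\Gamma^{2-p})$ for every $p\in(p_\Lambda,2)$, where $p_\Lambda<2$ and $p_\Lambda\to1$ as $\Lambda\to0$. The latter rule also converges globally on solvable 1-Lipschitz monotone systems with convex constraints. An example shows that an active constraint can force order $T^2$ iterations for every parameter choice.

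**Mathematics Subject Classification.** 90C30, 65K05, 65F10, 90C60.

**Keywords.** Monotone equations, Hager–Zhang parameter, condition number, projection method, lower bound.

## 1. Introduction

Many problems in optimization, game theory and signal recovery take the form

$$g(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbf R^n$ is closed and convex and $g$ is monotone, that is, $(g(x)-g(y))^T(x-y)\ge0$ for all $x,y$. For large $n$, a common approach combines the hyperplane projection of Solodov and Svaiter [11] with a conjugate gradient direction $d_k=-E_kg(x_k)$.

The directions of Hager and Zhang [6] contain a free parameter $\theta_k$. The best choice of such a parameter is a long-standing question [1]. Babaie-Kafaki and Ghanbari [3] approached it for the Dai–Liao family through the condition number of $E_k$. Waziri *et al.* [13] and Sabi'u *et al.* [9] used related spectral criteria for HZ methods on monotone equations. Waziri, Ahmed, Halilu and Sabi'u [12] derived two further parameters from condition numbers, proved global convergence for (1.1), and noted that the optimal choice remains open. These criteria concern a single iteration, and they do not say how $\theta_k$ affects the number of iterations.

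More is known about other methods. Suppose that $g$ is 1-Lipschitz, $\|x_0-x^*\|\le R$, and a residual $\epsilon=R/T$ is required. Order $T$ evaluations are necessary even for linear equations [8], and anchored methods attain this order [15]. The extragradient method with a constant step needs order $T^2$ [5]. Young [16] showed that step schedules can accelerate a linear iteration. Shugart and Altschuler [10] obtained the optimal rate for quadratic min-max problems with steps that differ between the two blocks of variables and are sometimes negative.

The closest work is that of Wu, Zheng, Cai and Luo [14] on biaffine games. With unbounded power-law steps, their extragradient method has a complexity exponent arbitrarily close to $3/2$ if its two steps coincide, and arbitrarily close to $1$ otherwise. They also prove that $3/2$ is optimal for predetermined equal steps.

This paper is motivated by two questions.

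(i) How much can any choice of $\theta_k$ improve the schemes of [12]?

(ii) Is a small condition number the right design goal?

We answer both for unconstrained monotone linear systems. Consider all choices of $\theta_k\ge\sigma$ and of relaxation factors for which the condition numbers satisfy $\kappa(E_k)\le K$. The best worst-case number of iterations is

$$N\asymp T+\frac{T^2}{\min\{K,1/\eta\}}, \tag{1.2}$$

where $\eta\le1$ is the line search constant. The lower bound (Theorem 3.3) holds for every $\sigma>1/4$ and all values of the other inputs. The upper bound (Theorem 3.5) requires $\sigma\le1/3$, $K\ge5$, a shift $c\ge1$ and a fixed initial trial step $\bar\sigma\le1/100$.

Thus the schemes of [12] lie at the slow end of (1.2). The optimal order $T$ is reachable, but only with condition numbers of order at least $T$. If the relaxation factor is constant, as in [12], changing $\theta_k$ still gives an exponent below $2$, and this exponent can be taken close to $1$ for small factors.

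To our knowledge, (1.2) is the first sharp relation between conditioning and iteration complexity for these methods. The lower bound covers adaptive parameters and a recurrence with memory, whose residual polynomials do not factor step by step. Compared with [14], the upper bound has no loss in the exponent and covers non-normal matrices.

Section 2 gives the preliminaries and two new parameter choices. Section 3 proves the complexity bounds. Section 4 treats nonlinear and constrained systems, and Section 5 concludes.

## 2. Preliminaries and the proposed parameter choices

Throughout, $\|\cdot\|$ is the Euclidean norm, $\kappa$ is the spectral condition number, and $\Pi_\Omega$ is the projection onto $\Omega$.

**Assumption 2.1.** *The map $g$ is monotone and 1-Lipschitz on $\mathbf R^n$. There is $x^*\in\Omega$ with $g(x^*)=0$ and $\|x_0-x^*\|\le R$.*

By the *linear case* we mean that, in addition, $\Omega=\mathbf R^n$ and $g(x)=A(x-x^*)$.

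Write $g_k=g(x_k)$, $s=s_{k-1}=x_k-x_{k-1}$ and $\tilde y=g_k-g_{k-1}+cs$. The direction matrix of [12] is

$$E_k=I-\frac{s\tilde y^T}{s^T\tilde y}+\theta_kw_k\frac{ss^T}{\|s\|^2},\qquad w_k=\frac{\|s\|^2\|\tilde y\|^2}{(s^T\tilde y)^2},\qquad E_0=I.$$

**Algorithm 1 (HZ projection method).**

**Input:** $x_0\in\Omega$, $\epsilon>0$, $c>0$, $\eta\in(0,1]$ and $\bar\sigma,\gamma\in(0,1)$. Set $k=0$.

**Step 1:** Stop if $\|g_k\|\le\epsilon$. Otherwise choose $\theta_k$ and set $d_k=-E_kg_k$.

**Step 2:** Take the largest $t_k\in\{\bar\sigma\gamma^i:i\ge0\}$ for which $z_k=x_k+t_kd_k$ and $v_k=g(z_k)$ satisfy

$$v_k^T(x_k-z_k)\ge\eta\|x_k-z_k\|^2. \tag{2.1}$$

Stop if $\|v_k\|\le\epsilon$.

**Step 3:** Choose $\Lambda_k\in(0,2)$ and set

$$\mu_k=\frac{v_k^T(x_k-z_k)}{\|v_k\|^2},\qquad h_k=\Lambda_k\mu_k,\qquad x_{k+1}=\Pi_\Omega[x_k-h_kv_k].$$

Increase $k$ by one and return to Step 1.

We write $N$ for the stopping index and $T=R/\epsilon$. The two schemes of [12] use a constant $\Lambda_k=\Lambda$ and

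$$\theta_k=\max\{2/w_k,\vartheta\}\quad\text{or}\quad\theta_k=\max\{w_k^{-1/2},\sigma\}, \tag{2.2}$$

with $\vartheta>1$ and $\sigma>1/4$. The standard projection inequality [12, (3.3)] reads

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Lambda_k(2-\Lambda_k)\mu_k^2\|v_k\|^2. \tag{2.3}$$

In the next lemma, (2.4) restates the singular value computation of [12], and the first inequality of (2.5) is due to Hager and Zhang [6].

**Lemma 2.2.** *Let Assumption 2.1 hold and let $\theta_k>1/4$. Then $w_k\le1+c^{-2}$, $\|E_k\|\le\kappa(E_k)$, and*

$$\kappa(E_k)+\kappa(E_k)^{-1}=\theta_kw_k+\theta_k^{-1}, \tag{2.4}$$

$$-g_k^Td_k\ge\Big(1-\frac1{4\theta_k}\Big)\|g_k\|^2,\qquad -g_k^Td_k\ge\Big(1-\frac1{2\sqrt{\theta_k}}\Big)\frac{\|d_k\|^2}{\kappa(E_k)}. \tag{2.5}$$

*Proof.* Drop the index $k$. Choose an orthonormal basis with $e_1=s/\|s\|$ and $\tilde y$ parallel to $e_1+\xi e_2$. Then $w=1+\xi^2$. Monotonicity gives $e_1^T\tilde y\ge c\|s\|$, and the Lipschitz condition gives $|e_2^T\tilde y|\le\|s\|$. Hence $|\xi|\le1/c$.

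In this basis $E=\begin{pmatrix}\theta w&-\xi\\0&1\end{pmatrix}\oplus I$. The block has determinant $\theta w$ and squared Frobenius norm $\theta^2w^2+w$. Its larger singular value is at least $\max\{1,\theta w\}$, so the smaller one is at most $1$. This proves (2.4) and $\kappa(E)\ge\|E\|\ge\max\{1,\theta w\}$.

For a vector $f$, put $u=Ef$. Then

$$f^Tu=\theta wf_1^2-\xi f_1f_2+\sum_{j\ge2}f_j^2=\frac{u_1^2+\xi u_1u_2}{\theta w}+\sum_{j\ge2}u_j^2.$$

The first inequality of (2.5) follows from $\xi f_1f_2\le\theta\xi^2f_1^2+f_2^2/(4\theta)$ and $\theta\ge1-1/(4\theta)$. The second follows from

$$\frac{|\xi u_1u_2|}{\theta w}\le\frac1{2\sqrt\theta}\Big(\frac{u_1^2}{\theta w}+u_2^2\Big).\qquad\square$$

In the rest of this section we assume that

$$c\ge1,\qquad t:=\bar\sigma\le1/100. \tag{2.6}$$

Call an index $k\ge1$ *aligned* if $s_{k-1}=-h_{k-1}v_{k-1}$ and $\|g_k-v_{k-1}\|\le\|v_{k-1}\|/10$. The index $0$ also counts as aligned.

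**Lemma 2.3.** *Let $k\ge1$ be aligned and let $\tau\ge0$. The parameter*

$$\theta_k=\frac{\|v_{k-1}\|^2}{w_k\,g_k^Tv_{k-1}}\left(\frac\tau t+\frac{g_k^T\tilde y}{v_{k-1}^T\tilde y}\right) \tag{2.7}$$

*gives $td_k=-tg_k-\tau v_{k-1}$. Moreover, $\theta_k\ge1/3$ and $\kappa(E_k)\le2\tau/t+5$.*

*Proof.* The formula for $d_k$ follows by substitution. We have $w_k\le2$ and $g_k^Tv_{k-1}/\|v_{k-1}\|^2\in[0.9,1.1]$. The last fraction in (2.7) differs from $1$ by at most $\sqrt{w_k}/10<0.15$. Therefore $\theta_k\ge0.85/2.2>1/3$ and $\theta_kw_k\le2\tau/t+2$. Now apply (2.4). □

An iteration using (2.7) is a *short step* if $\tau=0$ and a *long step* if $\tau>0$. Iteration $0$ is a short step. A *pair* is a short step followed by a long step. An *item* is a single short step or a pair.

Consider the linear case. In a short step, the first trial satisfies (2.1) and gives $v_k=(I-tA)g_k$. Hence

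$$\|g_k-v_k\|\le\frac t{1-t}\|v_k\|,\qquad\Big|\frac{\mu_k}t-1\Big|\le\frac t{1-t}. \tag{2.8}$$

The step multiplies the residual by $S(A)$, where $S(\lambda)=1-h_k\lambda(1-t\lambda)$.

Suppose that the long step of a pair also accepts its first trial, and denote its value of $h_k$ by $h$. Then the pair multiplies the residual by $W(A)$, where

$$W(\lambda)=S(\lambda)-h\lambda(1-t\lambda)\big(S(\lambda)-\tau\lambda\big). \tag{2.9}$$

We study these multipliers on the half-disc $\mathbb D=\{\lambda\in\mathbf C:\operatorname{Re}\lambda\ge0,\ |\lambda|\le1\}$. There $\operatorname{Re}[\lambda(1-t\lambda)]\ge t|\lambda|^2$, so

$$|S(\lambda)|^2\le1-h_k\big(2t-h_k(1+t)^2\big)|\lambda|^2.$$

In both choices below, the short steps keep $h_k/t$ in a compact subinterval of $(0,2/(1+t)^2)$. Thus there is a constant $a>0$ with

$$|S(\lambda)|\le e^{-a|\lambda|^2}\qquad(\lambda\in\mathbb D). \tag{2.10}$$

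**Definition 2.4.** A *cycle of scale $H\ge1$* is a finite list of items in which $\tau\le H$. A family of cycles, one for each scale, *has exponent $p$* if there are constants $b,\delta,C>0$ with the following properties.

(a) The cycle of scale $H$ has at most $CH^p$ iterations, and it has no pair if $H=1$.

(b) Take an initial part of this cycle whose long steps satisfy

$$|\mu_k/(t+\tau)-1|\le\delta. \tag{2.11}$$

The product $P$ of its multipliers satisfies $|P|\le1$ on $\partial\mathbb D$. If the part is the whole cycle, then $|P(\lambda)|\le(1+H^2|\lambda|^2)^{-b}$ on $\partial\mathbb D$.

All multipliers have real coefficients. It therefore suffices to check (b) at $\lambda=i\omega$, $0\le\omega\le1$, and on the arc $|\lambda|=1$.

### 2.1. First choice: varying relaxation

This choice applies Chebyshev-like steps, in the spirit of [16], to an extragradient transform of the spectrum. Such transforms were combined with momentum in [2].

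We prescribe $h_k$ and set $\Lambda_k=h_k/\mu_k$. Every short step has $h_k=t$. The cycle of scale $1$ consists of $\lceil1/a\rceil$ short steps. For $H>1$, put $q=\lceil2H\rceil+2$. The cycle consists of $\lceil4q/a\rceil$ short steps, followed by pairs with

$$\tau=H,\qquad h=H/j^2,\qquad j=q,q-1,\dots,4. \tag{2.12}$$

By (2.8), and by (2.11) with $\delta=1/2$, all the factors $\Lambda_k$ lie in $(0,2)$.

**Lemma 2.5.** *This family has exponent $1$.*

*Proof.* Property (a) and the case $H=1$ are clear. Let $H>1$. We have $S=1-t\lambda+t^2\lambda^2$, so $\operatorname{Re}S\ge1/2$ on $\mathbb D$. Pair $j$ has multiplier

$$W_j=S\,(1-y/j^2),\qquad y=H\lambda(1-t\lambda)(1-H\lambda/S).$$

Let $\lambda=i\omega$ and $U=H\omega$. Then

$$y=iU+U^2\big(1+t/H+t^2\omega^2/S\big).$$

Put $X=\sqrt{\operatorname{Re}y}$ and $\alpha=2t^2\omega^2$. Then $U\le X\le\sqrt2\,U$ and $|\operatorname{Im}y|\le X+\alpha X^2$. Replacing $y$ by $y'=X^2+i(X+\alpha X^2)$ can only increase $|1-y/j^2|$. We claim that

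$$\prod_{j>l}|1-y'/j^2|\le e^{2\alpha X}(1+X^2/l^2)^{-1/2}\qquad(l\ge3). \tag{2.13}$$

**Case 1: $X\le l$.** For $j>l$ we have $X^2+2\le j^2$, and so

$$|1-y'/j^2|^2\le1-\frac{2X^2}{j^2}+\frac{X^2(X^2+2)+2\alpha^2X^4}{j^4}\le1-\frac{X^2}{2j^2}.$$

The product is at most $e^{-X^2/(4l+4)}\le e^{-X^2/(2l^2)}$, which gives (2.13).

**Case 2: $X>l$.** Since $\operatorname{Re}\sqrt{y'}\ge X$, we have $0\le\operatorname{Im}\sqrt{y'}\le(1+\alpha X)/2$. Also

$$\prod_{j=1}^l|j^2-y'|\ge X\prod_{j=1}^{l-1}(l^2-j^2)=X\,\frac{(2l-1)!}{l}.$$

By Euler's product for the sine, the left side of (2.13) equals

$$\frac{|\sin\pi\sqrt{y'}|}{\pi|y'|^{1/2}}\prod_{j=1}^l\frac{j^2}{|j^2-y'|}\le\frac{2e^{\pi/2}}{\pi\binom{2l}l}\,\frac{l^2}{X^2}\,e^{2\alpha X}\le\frac{l^2}{2X^2}\,e^{2\alpha X}.$$

This proves (2.13).

Next, $X^2\le q^2\omega^2/2$. The factors with $j>q$ therefore have product at least $e^{-2X^2/q}\ge e^{-q\omega^2}$. Since also $2\alpha X\le q\omega^2$,

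$$\prod_{j=l+1}^q|W_j(i\omega)|\le e^{2q\omega^2}(1+U^2/l^2)^{-1/2}.$$

On the arc, $|y|\le4H^2\le q^2$, so the same product is at most $\prod_{j\ge1}(1+q^2/j^2)\le e^{\pi q}$.

The initial short steps contribute at most $e^{-4q|\lambda|^2}$, and $e^{(\pi-4)q}\le(1+H^2)^{-1/2}$. Hence every initial part satisfies $|P|\le1$. Taking $l=3$ gives the bound for the whole cycle, with $b=1/18$. □

### 2.2. Second choice: constant relaxation

Now fix $\Lambda_k=\Lambda\in(0,2)$, and assume in addition that $t\le(2-\Lambda)/8$. By (2.8), short steps satisfy $\Lambda t/2\le h_k$ and $h_k(1+t)^2\le\Lambda(1+4t)t<2t$, so (2.10) holds. Put

$$\phi=\arccos(\sqrt\Lambda/2),\qquad p_\Lambda=\frac\pi{2\phi}\in(1,2), \tag{2.14}$$

and fix $p\in(p_\Lambda,2)$.

We adapt the power-law steps and the Mellin integral criterion of [14], whose exponent $3/2$ is $p_1$. Here the bounds must also hold for initial parts and on the half-disc. They must further tolerate steps $h_k$ that are dictated by the projection.

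Let $\tau_0\ge1$ and $m\in\mathbf N$ be constants. For $H\le\tau_0$, the cycle consists of $\lceil H^2/a\rceil$ short steps. For $H>\tau_0$, put $q=\lfloor m(H/\tau_0)^p\rfloor$. The cycle consists of $C_0q$ short steps, followed by pairs with

$$\tau=\tau^{(j)}=H(m/j)^{1/p},\qquad j=q,q-1,\dots,m. \tag{2.15}$$

**Lemma 2.6.** *For suitable $\tau_0,m,C_0$, depending only on $\Lambda,p,t$, this family has exponent $p$.*

*Proof.* Only property (b) for $H>\tau_0$ needs proof. Let $Q(u)=1-\Lambda u(1-u)$ and

$$f(U)=\log|Q(iU)|=\log|1+e^{2i\phi}\Lambda U^2|.$$

We use the formula $\int_0^\infty\log(1+\zeta x)x^{-1-\beta}dx=\pi\zeta^\beta/(\beta\sin\pi\beta)$, valid for $0<\beta<1$ and $|\arg\zeta|<\pi$. It gives

$$\int_0^\infty f(U)U^{-1-p}\,dU=\frac{\pi\Lambda^{p/2}\cos(p\phi)}{p\sin(\pi p/2)}<0.$$

The function $f$ changes sign once, from negative to positive, and $f(U)\sim-\Lambda(2-\Lambda)U^2/2$ at zero. Hence, for some $b>0$, its weighted integral over $(0,X)$ is at most $-4b\min\{1,X^{2-p}\}$ for all $X>0$.

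Define $F(U)=f(U)+\nu U^2$ for $U\le U_1$, and $F(U)=\log(9U^2)$ for $U>U_1$. Choose $U_1\ge1$ large and then $\nu>0$ small, so that

$$\int_0^XF(U)U^{-1-p}\,dU\le-2b\min\{1,X^{2-p}\}\qquad(X>0). \tag{2.16}$$

For large $\tau_0$ and small $\delta$, every pair with $\tau\ge\tau_0$ that satisfies (2.11) obeys

$$|W(\lambda)|\le9|\tau\lambda|^2\quad(\lambda\in\mathbb D,\ |\tau\lambda|\ge1),\qquad\log|W(i\omega)|\le F(\tau\omega). \tag{2.17}$$

The first bound follows from (2.9), $|S|\le1$ and $h(1+t)\le4\tau$. It implies the second when $\tau\omega>U_1$.

For the remaining range, regard $W$ as a real quartic in $u=\tau\lambda$. Its constant term is $1$, and its coefficients tend to those of $Q$ as $1/\tau_0,\delta\to0$. At $u=iU$, the difference $|W|^2-|Q|^2$ is thus an even polynomial in $U$ with no constant term and with coefficients tending to zero. Since $|Q(iU)|\ge\sin2\phi>0$, the second bound follows for $U\le U_1$.

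Let $m\le l\le q$ and $X=\tau^{(l)}\omega$. The total variation of $F$ on $[0,X]$ is at most $C\min\{X^2,X^p\}$. Comparing the sum with an integral and using (2.16), we get for large $m$

$$\begin{aligned}\sum_{j\ge l}F\big(X(l/j)^{1/p}\big)&\le plX^p\int_0^XF(U)U^{-1-p}dU+C\min\{X^2,X^p\}\\&\le-b\min\{X^2,X^p\}\le-b\log(1+X^2).\end{aligned}$$

We have $F(U)\ge-CU^2$, $\tau^{(q+1)}<\tau_0$ and $2/p>1$. Deleting the terms with $j>q$ therefore increases the sum by at most $Cq\omega^2$. Thus

$$\sum_{j=l}^q\log|W_j(i\omega)|\le Cq\omega^2-b\log(1+X^2).$$

On the arc, the corresponding sum is at most $\sum_{j=m}^q\log\big(9(\tau^{(j)})^2\big)\le Cq$. Also $\log(1+H^2)\le Cq$. For large $C_0$, the initial short steps absorb these terms by (2.10). Since $\tau^{(m)}=H$, property (b) follows. □

Both families are used in the same way. Given $K\ge5$, put $\Gamma=\min\{K,1/\eta\}$. Let $\bar H$ be the largest power of two not exceeding $\max\{1,t\Gamma/4\}$. Let $M\ge1/b$ be an integer, to be fixed in Lemma 3.4.

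**Algorithm 2 (parameter rule for Algorithm 1).**

**Step 1:** Start an *epoch* at an aligned index, and record its residual $\hat g$.

**Step 2:** For $H=1,2,4,\dots,\bar H$, run the cycle of scale $H$ a total of $M$ times. Then keep repeating the cycle of scale $\bar H$.

**Step 3:** As soon as an item ends with residual norm at most $\|\hat g\|/2$, return to Step 1.

**Safeguard:** At an index that is not aligned, abandon the epoch and use $\theta_k=1$ (with $\Lambda_k=1$ in the first choice).

The rule stores a fixed number of vectors and needs neither $R$ nor $\epsilon$. Long steps occur only if $2\le\bar H\le t\Gamma/4$. Lemmas 2.2 and 2.3 therefore give

$$\theta_k\ge1/3,\qquad\kappa(E_k)\le\max\{5,\Gamma\}\le K. \tag{2.18}$$

## 3. Complexity results

### 3.1. The lower bound

In this subsection we do not assume (2.6). Fix $\sigma>1/4$ and $K\in[1,\infty]$. Call a run of Algorithm 1 *$K$-conditioned* if $\theta_k\ge\sigma$ and $\kappa(E_k)\le K$ throughout. Nothing is assumed about how $\theta_k$ and $\Lambda_k$ are computed. Set

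$$\Gamma=\min\{K,1/\eta\},\qquad\Phi=1-\frac1{2\sqrt\sigma},\qquad G=\frac{2\Gamma}{\Phi^2},\qquad r=\frac1{50G}.$$

Let $\Omega=\mathbf R^n$ and $g(x)=Ax$, where $A^T=-A$ and $\|A\|\le1$. Since $s_{k-1}$ is a multiple of $v_{k-1}$, there are real numbers $\tau_k$, with $\tau_0=0$, such that

$$z_k=x_k-t_kg_k-\tau_kv_{k-1},\qquad x_{k+1}=x_k-h_kv_k. \tag{3.1}$$

We do not bound the individual coefficients $\tau_k$ by a multiple of $\Gamma$. The key point is that the products which enter the iterates can be bounded.

**Lemma 3.1.** *In a $K$-conditioned run, $\|x_k-z_k\|\le G\|v_k\|$ whenever $z_k$ is computed. Moreover,*

$$h_k|\tau_k\tau_{k-1}\cdots\tau_{j+1}|\le6G(5G)^{k-j}\qquad(0\le j\le k<N), \tag{3.2}$$

*where an empty product equals $1$.*

*Proof.* Put $\ell_k=\|x_k-z_k\|$. Skew symmetry, (2.5) and $t_k\le1$ give

$$v_k^T(x_k-z_k)=g_k^T(x_k-z_k)\ge\Phi\ell_k^2/K.$$

Together with (2.1), this yields $\ell_k\le\Gamma\|v_k\|/\Phi\le G\|v_k\|$. The first inequality of (2.5) gives $t_k\|g_k\|\le\ell_k/\Phi$. By (3.1),

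$$|\tau_k|\,\|v_{k-1}\|\le2\ell_k/\Phi\le G\|v_k\|.$$

These inequalities telescope to

$$|\tau_k\cdots\tau_{j+1}|\le G^{k-j}\|v_k\|/\|v_j\|. \tag{3.3}$$

Fix $j$ and put $D_k=2\|x_k-z_j\|+G\|v_j\|$. We claim that $\mu_k\|v_k\|\le D_k$.

If $\|v_k\|\le\|v_j\|$, this follows from $\mu_k\|v_k\|\le\ell_k\le G\|v_j\|$. Otherwise, monotonicity between $z_j$ and $z_k$ gives

$$\begin{aligned}\mu_k\|v_k\|^2&\le v_k^T(x_k-z_j)+v_j^T(z_j-z_k)\\&\le\|v_k\|\|x_k-z_j\|+\|v_j\|\big(\|x_k-z_j\|+G\|v_k\|\big)\le\|v_k\|D_k.\end{aligned}$$

The claim implies $\|x_{k+1}-x_k\|=h_k\|v_k\|\le2D_k$, and hence $D_{k+1}\le5D_k$. Since $D_j\le3G\|v_j\|$, we obtain $h_k\|v_k\|\le6G\,5^{k-j}\|v_j\|$. Combining this with (3.3) proves (3.2). □

Regard the coefficients of a given run as fixed numbers. Then $x_k=P_k(A)x_0$ and $z_k=Z_k(A)x_0$, where

$$P_0=1,\qquad Z_k=(1-t_k\lambda)P_k-\tau_k\lambda Z_{k-1},\qquad P_{k+1}=P_k-h_k\lambda Z_k.$$

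These real polynomials equal $1$ at zero, and $\deg P_k\le2k$, $\deg Z_k\le2k+1$.

**Lemma 3.2.** *For $k\le N$, the polynomial $P_k$ has no zero in the disc $|\lambda|\le r$.*

*Proof.* Expanding the recurrence gives

$$P_k-P_{k+1}=\lambda\sum_{j=0}^kh_k\tau_k\cdots\tau_{j+1}(-\lambda)^{k-j}(1-t_j\lambda)P_j.$$

Fix $|\lambda|\le r$, and suppose that $|P_{j+1}|\ge|P_j|/2$ for all $j<k$. By (3.2),

$$|P_k-P_{k+1}|\le12Gr\sum_{i\ge0}(10Gr)^i\,|P_k|=\tfrac3{10}|P_k|.$$

Thus $|P_{k+1}|\ge|P_k|/2$, and the result follows by induction. □

**Theorem 3.3.** *Let $\sigma>1/4$, $K\in[1,\infty]$, $\eta\in(0,1]$ and $T=R/\epsilon\ge12$. There are a dimension $n$, a skew-symmetric matrix $A$ with $\|A\|\le1$, and a point $x_0$ with $\|x_0\|=R$ such that every $K$-conditioned run for $g(x)=Ax$, $\Omega=\mathbf R^n$, satisfies*

$$N\ge\max\left\{\frac T{48},\ \frac{\Phi^2}{57600}\cdot\frac{T^2}{\Gamma}\right\}. \tag{3.4}$$

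*The instance does not depend on $c,\bar\sigma,\gamma$ or on the sequences $\theta_k,\Lambda_k$.*

*Proof.* On vectors indexed by $-J\le j\le J$, define

$$(Bu)_j=(u_{j+1}-u_{j-1})/2,$$

with zero values outside this range. Then $B^T=-B$ and $\|B\|\le1$. For an integer $m$, let $u^0$ be the unit vector equal to $(2m+1)^{-1/2}$ for $|j|\le m$ and to zero elsewhere. We take $J$ so large that the supports below never reach $\pm J$.

Shifting indices shows that, for $\zeta\in\mathbf C$ and each polynomial $P$ under consideration,

$$\sum_je^{-j\zeta}\big(P(B)u^0\big)_j=P(\sinh\zeta)\sum_je^{-j\zeta}u_j^0. \tag{3.5}$$

The second term of (3.4) equals $rT^2/576$. We distinguish two cases.

**Case 1: $T\ge12/r$.** Put $\omega=4/T\le r/3$ and $m=\lfloor1/(4r)\rfloor$. Take

$$A=B\oplus\begin{pmatrix}0&-\omega\\\omega&0\end{pmatrix},\qquad x_0=\frac R{\sqrt2}(u^0,1,0).$$

Let $k\le\min\{N,\ r/(36\omega^2)\}$. We show that the run does not stop at $k$.

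By (2.3), $\|x_k\|\le R$, so $\|P_k(B)u^0\|\le\sqrt2$. Every $\lambda$ with $|\lambda|\le r$ equals $\sinh\zeta$ for some $|\zeta|\le2r$. For $|j|\le m$ we have $|j\zeta|\le1/2$, and hence $\operatorname{Re}\cosh(j\zeta)\ge\cos(1/2)$. The last sum in (3.5) therefore has modulus at least $\cos(1/2)\sqrt{2m+1}$.

The vector $P_k(B)u^0$ is supported in $|j|\le m+2k$. The Cauchy–Schwarz inequality and $2m+1\ge1/(4r)$ give

$$|P_k(\lambda)|\le\frac{\sqrt2}{\cos(1/2)}\sqrt{1+\frac{4k}{2m+1}}\;e^{1/2+4kr}\le e^{1+12kr}\qquad(|\lambda|\le r). \tag{3.6}$$

Write $P_k(\lambda)P_k(-\lambda)=\tilde P(\lambda^2)$. By Lemma 3.2 and (3.6), the function $1+12kr-\frac12\log|\tilde P|$ is harmonic and nonnegative on the disc of radius $r^2$. Its value at zero is $1+12kr$. Harnack's inequality at the point $-\omega^2$ yields

$$\log|P_k(i\omega)|\ge-\frac{2\omega^2}{r^2-\omega^2}(1+12kr)\ge-\frac14-\frac{27k\omega^2}r\ge-1.$$

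Hence the part of $g_k$ in the last two coordinates has norm at least $\omega R/(e\sqrt2)>1.04\,\epsilon$. The corresponding part of $v_k$ differs from it by at most

$$\omega\|x_k-z_k\|\le\omega G\|v_k\|\le\|v_k\|/150.$$

Thus $\|g_k\|>\epsilon$ and $\|v_k\|>\epsilon$. It follows that $N>r/(36\omega^2)=rT^2/576\ge T/48$.

**Case 2: $T<12/r$.** Here a version of the classical Krylov bound [8] suffices. Take $A=B$, $x_0=Ru^0$ and $m=\lfloor T/3\rfloor$. Let $2k+1<m$, and let $u$ be $x_k$ or $z_k$. By (3.5) with $\zeta=0$,

$$\sum_jj\,(Bu)_j=-\sum_ju_j=-R\sqrt{2m+1}.$$

The vector $Bu$ is supported in $|j|\le2m$, and $\sum_{|j|\le2m}j^2\le4m^2(2m+1)$. Therefore $\|Bu\|\ge R/(2m)>\epsilon$. This gives $N\ge(m-1)/2\ge T/12>rT^2/144$, which implies (3.4). □

### 3.2. The upper bounds

We use the theorem of Crouzeix and Palencia [4]: for every square matrix $A$ and polynomial $P$, the norm $\|P(A)\|$ is at most $1+\sqrt2$ times the maximum of $|P|$ on the numerical range of $A$. In the linear case this range lies in $\mathbb D$. By the maximum principle,

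$$\|P(A)\|\le3\max_{\partial\mathbb D}|P|. \tag{3.7}$$

Below, $p$ is the exponent of the chosen family of cycles, and constants depend only on that family. For use in Section 4, we follow an epoch slightly beyond its end.

**Lemma 3.4.** *There is a constant $M$ for which the following holds in the linear case. Start an epoch at $\hat x$, put $\rho=\|\hat x-x^*\|/\|\hat g\|\ge1$, and continue until an item ends with residual norm below $\|\hat g\|/3$. Then every first trial is accepted, every long step satisfies (2.11), and every step gives $\|g_{k+1}-v_k\|\le\|v_k\|/20$. The number of iterations is at most $C(\rho^p+\rho^2\Gamma^{p-2})$.*

*Proof.* We argue by induction over the items. A short step is accepted, and (2.8) and $h_k<2t$ give $\|g_{k+1}-v_k\|\le4t\|v_k\|$.

Consider a pair in a cycle of scale $H\ge2$, with its long step at index $k$. Its initial residual $u=g_{k-1}=P(A)\hat g$ satisfies $\|u\|\ge\|\hat g\|/3$. Since $M$ cycles of scale $H/2$ have been completed, Definition 2.4 and Bernoulli's inequality give

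$$|P(\lambda)|\le(1+bMH^2|\lambda|^2/4)^{-1}\qquad(\lambda\in\partial\mathbb D).$$

Applying (3.7) to $\lambda^jP(\lambda)$, we obtain

$$H^j\|A^ju\|\le\nu\|u\|\quad(j=1,2),\qquad\nu=CM^{-1/2}.$$

At the first trial of the long step,

$$v_{k-1}=(I-tA)u,\qquad g_k=S(A)u,\qquad v_k=(I-tA)(S(A)-\tau A)u.$$

Each of these vectors has the form $u+V(A)Au$, with $V$ a polynomial and $\|V(A)\|\le CH$. So each lies within $C\nu\|u\|$ of $u$, and $\|Av_k\|\le C\nu\|u\|/H$. Consequently

$$x_k-z_k=(t+\tau)\big(u+O(\nu\|u\|)\big),\qquad\mu_k=(t+\tau)(1+O(\nu)).$$

We have $\eta(t+\tau)\le2\eta\bar H\le t/2$. For large $M$, both (2.1) and (2.11) therefore hold. Moreover, $h_k\le CH$, so $\|g_{k+1}-g_k\|\le C\nu\|u\|$. For large $M$ this gives $\|g_{k+1}-v_k\|\le\|v_k\|/20$ and completes the induction.

Suppose now that $L\ge M$ cycles of scale $H$ have been completed. Since $\hat g=A(\hat x-x^*)$, inequality (3.7) bounds the residual norm by

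$$3\rho\|\hat g\|\max_{\partial\mathbb D}\frac{|\lambda|}{1+bLH^2|\lambda|^2}\le\frac{3\rho\|\hat g\|}{2H\sqrt{bL}}.$$

This is below $\|\hat g\|/3$ once $H\sqrt{bL}\ge5\rho$.

If $\bar H\ge5\rho$, this happens at a scale at most $10\rho$, after $O(\rho^p)$ iterations. Otherwise it happens after $O(\rho^2/\bar H^2)$ cycles of scale $\bar H$, and the total is $O(\rho^2\bar H^{p-2})$. Finally, $\bar H\ge t\Gamma/8$. □

**Theorem 3.5.** *Consider the linear case, with $c\ge1$, $\bar\sigma\le1/100$, $\eta\le1$ and $K\ge5$. Put $\Gamma=\min\{K,1/\eta\}$. Algorithm 2 produces parameters with $\theta_k\ge1/3$ and $\kappa(E_k)\le K$, and uses two evaluations of $g$ per iteration.*

*(i) With the first choice,*

$$N\le C\,(T+T^2/\Gamma),$$

*where $C$ depends only on $\bar\sigma$.*

*(ii) With the second choice, for a constant $\Lambda\in(0,2)$, $\bar\sigma\le(2-\Lambda)/8$ and $p\in(p_\Lambda,2)$,*

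$$N\le C\,(T^p+T^2/\Gamma^{2-p}),$$

*where $C$ depends only on $\bar\sigma,\Lambda,p$.*

*Proof.* The parameter bounds are (2.18). By Lemma 3.4, neither backtracking nor the safeguard is ever used. By (2.3), each epoch has $\rho\le R/\|\hat g\|$. The numbers $R/\|\hat g\|$ at least double from one epoch to the next, and they stay below $T$ until the run stops. Summing the bounds of Lemma 3.4 and applying Lemmas 2.5 and 2.6 proves both statements. □

Theorems 3.3 and 3.5(i) together prove (1.2).

**Remark 3.6.** By Lemma 2.2, both choices in (2.2) keep $\kappa(E_k)$ below a constant depending only on $c,\vartheta,\sigma$. They therefore need at least order $T^2$ iterations, however small $\eta$ is. By (2.4), the second of them is the exact minimizer of $\kappa(E_k)$ over $\theta_k\ge\sigma$.

In contrast, for $K\ge T$ and $\eta\le1/T$, Theorem 3.5(ii) gives $N=O(T^p)$ for the same algorithm with a different $\theta_k$. The threshold $p_\Lambda$ is about $1.94$ for the value $\Lambda=1.9$ used in [12]. It equals $3/2$ for $\Lambda=1$ and is about $1.11$ for $\Lambda=0.1$.

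## 4. Nonlinear and constrained systems

We use the following convergence theorem, stated in [7, Theorem 2.1]. Let $g$ be continuous and monotone, let (1.1) be solvable, and let $\Lambda\in(0,2)$ be constant. Suppose that $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ for positive constants $c_1,c_2$. Then the iterates of the projection method converge to a solution.

**Corollary 4.1.** *Let Assumption 2.1 hold. Use the inputs and the rule of Theorem 3.5(ii) with $\epsilon=0$, and suppose that the run is infinite. Then $x_k$ converges to a solution $\bar x$ of (1.1).*

*Suppose also that $\bar x$ is interior to $\Omega$ and that $g$ has a nonsingular derivative $A$ at $\bar x$. Put $\chi=\|A^{-1}\|$. Then every sufficiently late epoch halves the residual within $C(\chi^p+\chi^2\Gamma^{p-2})$ iterations.*

*Proof.* Convergence follows from Lemma 2.2, (2.18) and the theorem just quoted.

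Let $\bar x$ be interior. Since $h_k\|v_k\|\le2\|x_k-z_k\|\to0$, the projection is eventually inactive. A safeguard step has $\|d_k\|\le3\|g_k\|$. It therefore satisfies $\|v_k-g_k\|\le3t\|g_k\|$ and $\|g_{k+1}-g_k\|\le6t\|g_k\|$, so a late safeguard step is followed by an aligned index. Every epoch is finite because $g_k\to0$. Hence there are infinitely many epochs.

The matrix $A$ is monotone and $\|A\|\le1$. Compare an epoch starting at $\hat x$ with the run of Lemma 3.4 for $A(x-\bar x)$ from the same point. That run has $\rho\le\chi$, so its length is bounded independently of $\hat x$. It satisfies $\|v_k\|\ge\|A(\hat x-\bar x)\|/4$, and it passes the line search and alignment tests with uniform relative margins.

Since $g(x)=A(x-\bar x)+o(\|x-\bar x\|)$, induction over these finitely many steps shows that the two runs differ by $o(\|\hat x-\bar x\|)$. A late epoch thus passes the same tests. It halves its residual no later than the linear run reduces its own to one third. □

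The last result shows that Theorem 3.5 cannot be extended to all constraint sets, whatever the condition number.

**Proposition 4.2.** *Let $T\ge12$, $\omega=2/T$, $\Omega=\mathbf R_+^2$, $g(x)=\omega(-x_2,x_1)^T$ and $x_0=(R,0)^T$. Then Algorithm 1 has $N\ge T^2/16$ for all $\theta_k\in\mathbf R$ and $\Lambda_k\in(0,2)$.*

*Proof.* Suppose inductively that $x_j=(a_j,0)^T$ with $a_j>0$ for $j\le k$. If $k\ge1$, then $g_k^Ts_{k-1}=0$, so $d_k$ does not depend on $\theta_k$. Direct calculation gives

$$z_k=a_k(q_k,-t_k\omega)^T,\qquad v_k=\omega a_k(t_k\omega,q_k)^T,$$

where $q_0=1$ and $q_k=1+t_k\omega^2/c$ for $k\ge1$. Thus $\|v_k\|\ge\|g_k\|=\omega a_k$ and $0<\mu_k\le t_k$.

The second coordinate of $x_k-h_kv_k$ is negative. Hence $x_{k+1}=(a_{k+1},0)^T$ with $(1-2\omega^2)a_k\le a_{k+1}<a_k$. For $k<T^2/16$ we obtain $a_k>R/2$, so both residuals exceed $\epsilon$. □

## 5. Conclusion

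On unconstrained monotone linear systems, a bound $K$ on the condition numbers of the HZ direction matrices limits the gain from any parameter rule with $\theta_k\ge\sigma>1/4$. Relative to $T^2$ iterations, the gain is at most of order $\min\{K,1/\eta,T\}$. Under the input conditions of Theorem 3.5, an explicit rule with varying relaxation achieves this gain. Minimizing the condition number therefore excludes acceleration.

The results concern worst-case iteration counts in exact arithmetic, and we have neither optimized the constants nor tested the rules numerically. For a fixed relaxation factor $\Lambda$ and $\Gamma\ge T$, the best exponent lies between $1$ and $p_\Lambda$. Its exact value remains open.
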